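# Modulating function observers without a maximum sampling period: admissible LTI plants and the critical horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulating function observer with output predictor of Noack, N'Doye, Reger and Laleg-Kirati is known to converge under sufficiently fast sampling. We ask whether one fixed kernel can rule out exponential divergence at *every* sampling period. We answer this for observable single-output linear time-invariant plants of order at least two, without output-dependent injection. Such a kernel exists if and only if the plant is Lyapunov stable, or has a single unstable eigenvalue $\lambda>0$ while all other modes are $O(e^{-\lambda t})$. The linearized inverted pendulum thus qualifies, and the double integrator does not. If the sampling intervals may vary, only the Lyapunov stable plants remain. For these we construct kernels that keep the noise-free error bounded on every schedule. When the intervals are bounded away from zero, the error converges uniformly exponentially exactly when the undamped modes are uniformly observable from the samples. Finally, we show that the moving horizon must be long enough. If two imaginary eigenvalues lie at distance $\gamma>0$, every kernel with horizon $T\le 2\pi/\gamma$ diverges at some period. For simple, purely imaginary spectra with smallest gap $\gamma$, this threshold is correct within a factor $2.52$ in every dimension, and it is exact when all gaps are integer multiples of $\gamma$.

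## 1 Introduction

A modulating function (MF) observer recovers the state exactly from integrals of the input and output over a moving horizon of length $T$. With continuous measurements, every $T>0$ will do, and the shape of the kernel is free apart from boundary conditions. For sampled measurements, Noack et al. [1] replace the output by an inter-sample predictor that is driven by the state estimate. This creates a feedback loop. They prove convergence if $\overline T\Lambda(\varphi)<1$, where $\overline T$ bounds the sampling intervals and $\Lambda(\varphi)$ is a gain of the kernel $\varphi$, and they suggest shaping $\varphi$ to enlarge $\overline T$. Their oscillator example, with $T=2$, is certified up to $\overline T=0.22$ and loses stability in simulation near the period $2.2$.

It is natural to ask whether a better kernel removes this loss of stability altogether, and how long the horizon must be for that. Optimizing the criterion of [1] cannot decide the matter, since $\Lambda(\varphi)\ge|\mu|$ for every eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$ (Remark 1).

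Inter-sample predictors go back to [2] and were combined with finite-memory observers in [4]. These works, the refinement [3] and hybrid designs such as [5] give sufficient conditions for convergence. Theorem 2.2 of [3] has a regime with no restriction on $\overline T$. That regime yields convergence at all periods, so it cannot cover an oscillator. Observers with time-varying gains, such as [6], adapt to the sampling instants, which a fixed kernel cannot do. Our question is closer in spirit to the achievable delay margin [7], where one asks what the best fixed design can tolerate. We know of no earlier necessary conditions for the loop in [1].

The contributions are the following.

1. We construct passive MF kernels for all Lyapunov stable plants. They satisfy an energy inequality on every schedule (Theorem 1 and Lemma 3).
2. We determine all plants for which some kernel diverges at no constant period, and all those for which this persists under varying intervals (Theorem 2).
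3. We prove the horizon bound $T>2\pi/\gamma$. For undamped plants it is sharp up to an absolute constant, and exact for harmonic spectra (Theorem 3).

The use of dissipation to obtain stability for every data pattern is an established idea. It underlies the energy bounds for the LMS algorithm [8] and the analysis of intermittently sampled repetitive control [9]. Here passivity has to be reconciled with exact reconstruction on a finite horizon, and the converse statements have to cover kernels that are not passive. The constant $2.52$ comes from an interpolation theorem of Fernandez-Granda [10]. The time $2\pi/\gamma$ is familiar from Ingham's inequality [11], which we do not use. Shortest MF horizons for infinite-dimensional plants are studied in [12]. Our plants can be reconstructed on any horizon, so the restriction is caused entirely by the predictor loop.

Section 2 reduces the loop to a scalar equation and treats passive kernels. Section 3 contains the classification and the horizon bound. Section 4 gives examples, and Section 5 concludes.

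**Notation.** The Laplace transform of $f$ is $\tilde f$, convolution is $*$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are Lebesgue norms. We put $|e|_t=\sup_{[t-T,t]}|e|$. The open unit disc is $\mathbb D$, the open right half-plane is $\mathbb C_+$, and the unit vectors are $\mathbf e_j$. A matrix $A$ is Lyapunov stable if $e^{At}$ is bounded for $t\ge0$.

## 2 Algebraic Observer and Kernel Design

### 2.1 Linear Time-invariant Problem Setup

Consider the plant
$$\dot x=Ax+\phi(u,t),\qquad y=Cx,\qquad t\ge -T,$$
with a known, locally bounded forcing term $\phi$. The values $y(t_k)+\nu_k$ are measured on a *schedule* $0=t_0<t_1<\dots\to\infty$.

**Assumption 1.** The output is scalar, $(C,A)$ is observable, and the order is $n\ge2$.

This assumption holds throughout. Write $p(s)=\det(sI-A)=\sum_{k=0}^n a_ks^k$. As in [1], we use the observability companion form, in which $C=\mathbf e_1^\top$ and $CA=(-a_{n-1},1,0,\dots,0)$.

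A *unitary modulating function* (UMF) is a function $\varphi\in C^n([0,T],\mathbb R^n)$ with
$$\varphi^{(l)}(0)=0,\qquad \varphi^{(l)}(T)=(-1)^l\mathbf e_{n-l},\qquad 0\le l<n.$$
Put $L^*\varphi=p(-\mathrm d_t)\varphi$ and $\mathcal B^*\varphi=[(-1)^{n-1}\varphi^{(n-1)},\dots,-\dot\varphi,\varphi]$, and let $\langle f,v\rangle=\int_{t-T}^tf(\tau-t+T)v(\tau)\,\mathrm d\tau$. The observer of [1] is
$$
\begin{aligned}
\dot{\hat y}&=CA\hat x+C\phi,\qquad \hat y(t_k)=y(t_k)+\nu_k,\\
\hat x&=-\langle L^*\varphi,\hat y\rangle+\langle\mathcal B^*\varphi,\phi\rangle,
\end{aligned}\tag{1}
$$
with a bounded measurable initial function for $\hat y$. By [1, Thm. 1], the second line returns $x$ when $\hat y=y$. Hence the errors $e=y-\hat y$ and $e_x=x-\hat x$ satisfy
$$e_x=-\langle L^*\varphi,e\rangle,\qquad \|e_x(t)\|\le\|L^*\varphi\|_1\,|e|_t,\tag{2}$$
and $\dot e=CAe_x$ between samples.

**Definition 1 (Unconditional UMF).** A UMF *diverges* on a schedule if, starting from zero error, a single corrupted sample $\nu_0\neq0$ produces $\limsup_{t\to\infty}t^{-1}\ln\|e_x(t)\|>0$. It is *unconditional* if it diverges on none of the schedules $t_k=kh$, $h>0$.

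This requirement is deliberately weak, which strengthens the impossibility results. The kernels we construct have much better properties.

### 2.2 Scalar Error Equation

**Lemma 1 (Loop kernel).** Let $m(\tau)=CA(L^*\varphi)(T-\tau)$ on $[0,T]$, extended by zero. Then
$$\dot e=-m*e\ \text{ between samples},\qquad e(t_k)=-\nu_k.\tag{3}$$
A real $m\in C[0,T]$ arises from a UMF if and only if $p$ divides the entire function $\Delta(s)=s+\tilde m(s)$.

*Proof.* Equation (3) follows from (2). Let $\psi\in C^n[0,T]$ have zero Cauchy data at $T$, and let $m=p(\mathrm d_t)\psi$. Integration by parts gives
$$p\tilde\psi=\tilde m+b,\qquad b(s)=\sum_{k=1}^na_k\sum_{l<k}s^{k-1-l}\psi^{(l)}(0).$$
The map from the Cauchy data at $0$ to $b$ is triangular and invertible, and the data $\psi^{(l)}(0)=CA\mathbf e_{n-l}$ give $b=s$. Taking $\psi(\tau)=CA\varphi(T-\tau)$ yields $\Delta=p\tilde\psi$.

Conversely, let $p$ divide $\Delta$, and solve $p(\mathrm d_t)\psi=m$ with zero data at $T$. Then $p$ divides $b-s$, which has degree less than $n$. So $b=s$. Take any UMF and replace its second component by $\psi(T-\cdot)+a_{n-1}\varphi_1$. The result is a UMF with loop kernel $m$. ∎

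**Remark 1 (Reach of the small-gain criterion).** The gain in [1, Thm. 2] satisfies $\Lambda(\varphi)\ge\|CA\|\,T\,\|L^*\varphi\|_\infty\ge\|m\|_1$. An eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$ satisfies $|\mu|=|\tilde m(\mu)|\le\|m\|_1$. The criterion therefore requires $\overline T|\mu|<1$ for every kernel.

Let $g$ be the fundamental solution of (3) without resets: $g=0$ for $t<0$, $g(0)=1$ and $\tilde g=1/\Delta$. We use the standard spectral expansion for retarded equations [13, Chs. 1 and 7]. Every right half-plane contains finitely many zeros $\mu$ of $\Delta$, and for each $\beta$ there is $\beta'>\beta$ with
$$g(t)=\sum_{\operatorname{Re}\mu\ge-\beta}q_\mu(t)e^{\mu t}+O(e^{-\beta't}).\tag{4}$$
Here $q_\mu(t)e^{\mu t}$ is the residue of $e^{st}/\Delta(s)$, so $\deg q_\mu$ is the multiplicity of $\mu$ minus one. Every other solution without resets has such an expansion, with polynomials of at most these degrees. We also use that an exponential polynomial with distinct exponents is $O(e^{\alpha t})$ only if each of its terms is.

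By (4), the series
$$G_h(z)=\sum_{k\ge0}g(kh)z^k$$
extends meromorphically to $\mathbb C$, with poles only at the points $e^{-\mu h}$.

**Lemma 2 (Zero condition).** If $\varphi$ is unconditional, then $G_h$ has no zero in $\mathbb D$ for any $h>0$.

*Proof.* The response to $\nu_0=-1$ is $e(t)=\sum_kw_kg(t-kh)$, where $w_0=1$ and $w_k=-e(kh^-)$ for $k\geq1$. The resets say that $W(z)=\sum w_kz^k$ satisfies $WG_h=1$. Since $\dot e=CAe_x$, the $w_k$ grow at most subexponentially. So $W$ is holomorphic in $\mathbb D$. ∎

### 2.3 Passive Kernels

Let $i\omega_j$ be the imaginary eigenvalues of $A$, and let $\mathcal Y$ be the space of real-valued combinations of the functions $e^{i\omega_jt}$.

**Definition 2 (Passive UMF, informative schedule).** A UMF is *passive* if $\operatorname{Re}\tilde m(i\omega)\ge0$ for all real $\omega$ and the $i\omega_j$ are the only imaginary zeros of $\Delta$. A schedule is *informative* if there are $\ell,\delta>0$ such that
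$$\sum_{\tau<t_k\le\tau+\ell}\eta(t_k)^2\ge\delta\|\eta\|_\infty^2\qquad\text{for all }\tau\ge0,\ \eta\in\mathcal Y.$$

The schedule $t_k=kh$ is informative exactly when the numbers $e^{i\omega_jh}$ are distinct. For Lyapunov stable $A$, this is detectability of $(C,e^{Ah})$.

**Theorem 1 (Passive MF observer).** Let $\varphi$ be passive and $K=1+2T\|m\|_1$. On every schedule, each solution of (3) started at a time $\tau\ge0$ satisfies, for $t\ge\tau$,
$$e(t)^2+\sum_{\tau<t_k\le t}e(t_k^-)^2\le K|e|_\tau^2+\sum_{\tau<t_k\le t}\nu_k^2.\tag{5}$$
Suppose also that $\nu=0$ and $\inf_k(t_{k+1}-t_k)>0$. Then there are $K_1,\alpha>0$ with $|e|_t\le K_1e^{-\alpha(t-\tau)}|e|_\tau$ for all such solutions if and only if the schedule is informative.

*Proof.* Let $f=e$ on $[\tau-T,t]$ and $f=0$ elsewhere. Parseval's identity gives $\int f\,(m*f)\ge0$. Since $m*e=m*f$ on $[\tau,t]$,
$$-2\int_\tau^te\,(m*e)\le2\int_{\tau-T}^\tau f\,(m*f)\le2T\|m\|_1|e|_\tau^2 .$$
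The left side is the total change of $e^2$ between samples. At a sample, $e^2$ changes by $\nu_k^2-e(t_k^-)^2$. This proves (5).

Let the schedule be informative. By (5), it suffices to find a length of time over which every solution halves $|e|_t$. If there is none, then for each $N$ there is a solution $e_N$ with $|e_N|_{\tau_N}=1$ and $|e_N|_{\tau_N+N^2}>1/2$. By (5),
$$1/(2\sqrt K)\le|e_N|_t\le\sqrt K\qquad\text{on }[\tau_N,\tau_N+N^2].$$
Also by (5), some subinterval of length $N$ carries squared jumps of total at most $K/N$. Shift its midpoint to the origin.

The derivatives between jumps are uniformly bounded, and so is the number of jumps per unit time. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded solution $\eta\not\equiv0$ of $\dot\eta=-m*\eta$ on $\mathbb R$. Its Fourier transform is supported where $\Delta(i\omega)=0$, so $\eta\in\mathcal Y$. Each $e_N$ vanishes at its sampling instants. Hence the sum of $\eta^2$ over the shifted instants in $(0,\ell]$ tends to zero. This contradicts informativeness, because $\mathcal Y$ is shift-invariant.

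Now let the schedule not be informative. For any $\ell,\delta>0$ there are $\tau$ and $\eta\in\mathcal Y$ with $\|\eta\|_\infty=1$ that violate the defining inequality. Start $e$ at $\tau$ with initial function $\eta$. Then $e-\eta$ solves (3) with zero initial function and noise $\nu_k=\eta(t_k)$. By (5), $|e-\eta|<\sqrt\delta$ on $[\tau,\tau+\ell]$. By equivalence of norms on $\mathcal Y$, $|\eta|_t$ has a positive lower bound independent of $t$ and $\eta$. So no uniform decay is possible. ∎

In particular, passive UMFs are unconditional. Call the plant *undamped* if all its eigenvalues are simple and imaginary, and let $\gamma$ be their smallest mutual distance. Call it *harmonic* if, in addition, all differences $\omega_j-\omega_l$ lie in $\gamma\mathbb Z$. Every undamped plant of order two or three is harmonic.

**Lemma 3 (Existence of passive UMFs).** Every Lyapunov stable plant has a passive UMF for some horizon. An undamped plant has one for every $T>2.52\cdot2\pi/\gamma$, and a harmonic plant has one for every $T>2\pi/\gamma$.

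*Proof.* Factor $p=p_0p_1$, where $p_0$ has the roots $i\omega_j$ and $p_1$ is Hurwitz. The roots of $p_0$ are simple by observability and Lyapunov stability.

*Step 1: a notch filter.* We find a finite sum $M(s)=\sum_lb_le^{-s\tau_l}\not\equiv0$, with real $b_l$ and $0=\tau_0<\tau_1<\dots\le T_0$, such that
$$\operatorname{Re}M(i\omega)\ge0\ \text{ for all }\omega,\qquad M(i\omega_j)=0.$$
If $\deg p_0\le1$, take $M=1-e^{-s}$. In the harmonic case, let $T_0=2\pi/\gamma$. The numbers $e^{i\omega_jT_0}$ then coincide, and they equal $\pm1$ because the spectrum is symmetric. Take $M=1\mp e^{-sT_0}$.

In general, let $\gamma$ be the smallest distance between the $\omega_j$, and let $T_0=2.52\cdot2\pi/\gamma$. We use [10, Prop. 2.3]:

> Let $f\ge10^3$ be an integer, let the points $\theta_j\in\mathbb R/\mathbb Z$ be at least $1.26/f$ apart, and let $|v_j|=1$. Then there is $q(\theta)=\sum_{|k|\le f}c_ke^{2\pi ik\theta}$ with $q(\theta_j)=v_j$ and $|q|<1$ elsewhere.

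For large $f$ this applies to $\theta_j=\omega_jT_0/(4\pi f)$ and $v_j=e^{i\omega_jT_0/2}$. Put $H(\omega)=e^{-i\omega T_0/2}q(\omega T_0/(4\pi f))$. Then $M(i\omega)=1-\frac12\big(H(\omega)+\overline{H(-\omega)}\big)$ has the required properties.

*Step 2: the imaginary eigenvalues.* Fix $T>T_0$. Let $S$ be real, even, continuous and integrable, with Fourier transform supported in $[-T,T]$. Define $m(\tau)=\frac1\pi\int_{\mathbb R} S(\omega)\cos\omega\tau\,\mathrm d\omega$ for $\tau\ge0$. Then $m$ is continuous, vanishes for $\tau\ge T$, and
$$\operatorname{Re}\tilde m(i\omega)=S(\omega),\qquad \tilde m(s)=\frac1\pi\int_{\mathbb R}\frac{s\,S(\omega)}{s^2+\omega^2}\,\mathrm d\omega\quad(s\in\mathbb C_+).$$
Thus $\Delta(0)=S(0)$. If $\omega_j>0$ and $S(\omega_j)=0$, then
$$\Delta(i\omega_j)=i\omega_j(1-J_j[S]),\qquad J_j[S]=\frac1\pi\int_{\mathbb R}\frac{S(\omega)}{\omega_j^2-\omega^2}\,\mathrm d\omega.$$
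So we need $S\ge0$ that vanishes exactly at the $\omega_j$ and has $J_j[S]=1$ for all $\omega_j>0$.

Let $S_0(\omega)=\operatorname{Re}M(i\omega)$. The same integral formula recovers $M$ from $S_0$, so $J_j[S_0]=0$. The coefficient $b_0$ is the mean value of $S_0$, so $b_0>0$. Fix $0<\delta<\min(1,\tau_1,T-T_0)$. The function $u_j(t)=J_j[S_0\cos(t\,\cdot)]$ is even and continuous, and it vanishes at $0$. On $(-\delta,\delta)$, the distribution $\ddot u_j+\omega_j^2u_j$ is $2b_0$ times the Dirac mass at $0$. Hence
$$u_j(t)=b_0\,\omega_j^{-1}\sin(\omega_j|t|),\qquad |t|<\delta.$$
These functions are linearly independent. So there are real even test functions supported in $(-\delta,\delta)$ whose Fourier transforms $V_l$ satisfy $J_j[S_0V_l]=1$ for $j=l$ and $J_j[S_0V_l]=0$ otherwise.

Let $\kappa(\omega)=6(\omega-\sin\omega)/\omega^3$, the Fourier transform of $\frac32(1-|t|)_+^2$. It satisfies $0<\kappa\le\kappa(0)=1$ and is comparable to $(1+\omega^2)^{-1}$. For $0<\varepsilon<\delta$, put
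$$S_\varepsilon(\omega)=S_0(\omega)\kappa(\varepsilon\omega)+\varepsilon|p_0(i\omega)|^2\kappa\Big(\frac{T\omega}{n+1}\Big)^{n+1},$$
$$S=\frac1\varepsilon\Big(S_\varepsilon+S_0\sum_{l:\ \omega_l>0}\big(\varepsilon-J_l[S_\varepsilon]\big)V_l\Big).\tag{6}$$
Then $S$ has the required Fourier support, vanishes at every $\omega_j$, and has $J_j[S]=1$. By dominated convergence, $J_l[S_\varepsilon]\to0$ as $\varepsilon\to0$. The $V_l$ decay rapidly, so for small $\varepsilon$ the sum in (6) has modulus at most $\kappa(\varepsilon\omega)$. Consequently $p_0$ divides $\Delta$ and, for some $c>0$,
$$\operatorname{Re}\tilde m(i\omega)\ge c\,|p_0(i\omega)|^2(1+\omega^2)^{-n-1}.\tag{7}$$
With Lemma 1, this settles the undamped and harmonic cases.

*Step 3: the damped eigenvalues.* Take a real $\zeta\in C_c^\infty(0,1)$ with $\tilde\zeta\ne0$ at the roots of $p_1$. Let $Q_\ell$ be the real Hermite interpolation polynomial of $-e^{\ell s}\Delta/(p_0^2\tilde\zeta)$ at these roots. Its coefficients tend to zero as $\ell\to\infty$. Add $e^{-\ell s}p_0^2\tilde\zeta Q_\ell$ to $\tilde m$. This term is the transform of a smooth function supported in $[\ell,\ell+1]$, and the new $\Delta$ is divisible by $p$. For large $\ell$, (7) persists with $c/2$ in place of $c$. ∎

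## 3 Sampled-data Estimation with Arbitrary Periods

### 3.1 Admissible Plants

**Theorem 2 (Classification).** An unconditional UMF exists, for some horizon, if and only if one of the following holds.

- **(S)** $A$ is Lyapunov stable.
- **(D)** $A$ is similar to $\operatorname{diag}(\lambda,A_1)$, where $\lambda>0$ and $A_1+\lambda I$ is Lyapunov stable.

In case (S), the UMF can be chosen passive, so that it diverges on no schedule at all. In case (D), it can be chosen so that the noise-free error decays exponentially for every constant period and every initial function, with constants depending on the period. However, in case (D) every UMF diverges on some schedule whose intervals are constant or alternate between two values.

*Proof.* *Step 1: necessity.* Let $\varphi$ be unconditional. Let $\Sigma\geq0$ be the sum of the real parts of the zeros of $\Delta$ in $\mathbb C_+$. Let $Z$ be the list of zeros with $\operatorname{Re}\mu\ge-\Sigma$. Both are taken with multiplicities. Put
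$$D_h(z)=\prod_{\mu\in Z}(1-e^{\mu h}z)=1-s_1(h)z+s_2(h)z^2-\cdots.$$
On $\overline{\mathbb D}$ we have $D_h=O(e^{\Sigma h})$. So (4) with $\beta=\Sigma$ gives
$$D_hG_h=P_h+o(1)\quad\text{uniformly on }\overline{\mathbb D}\text{ as }h\to\infty,$$
where $P_h$ is a polynomial of degree at most $|Z|$ with $P_h(0)=1$.

For $h$ outside a countable set, distinct zeros $\mu\in Z$ give distinct points $e^{-\mu h}$. The zeros of $D_h$ in $\mathbb D$ then cancel exactly against the poles of $G_h$. By Lemma 2, $D_hG_h$ is zero-free in $\mathbb D$.

Suppose $P_h$ were unbounded along a sequence of such $h\to\infty$. After normalization, a subsequence of $D_hG_h$ would converge to a nonzero polynomial that vanishes at $0$. This contradicts Hurwitz's theorem. By continuity in $h$, all Taylor coefficients of $D_hG_h$ are therefore bounded as $h\to\infty$.

The coefficient of $z$ is $d(h)=g(h)-s_1(h)$. Since $s_1(2h)=s_1(h)^2-2s_2(h)$, the coefficient of $z^2$ is $d(2h)-s_1(h)d(h)-s_2(h)$. Hence
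$$d=O(1),\qquad s_1d+s_2=O(1).\tag{8}$$
By (4), the first bound forces every zero with $\operatorname{Re}\mu\ge0$ to be simple. If there is no zero in $\mathbb C_+$, then (S) holds, because $p$ divides $\Delta$.

Otherwise, let $\lambda>0$ be the largest real part of a zero. Then (8) gives $s_2=O(e^{\lambda h})$. The terms $e^{(\mu+\mu')h}$ of $s_2$ have positive coefficients and cannot cancel. So there is only one zero in $\mathbb C_+$, and it equals $\lambda$.

Write $s_1=e^{\lambda h}+s'$ with $s'$ bounded. Then $s_2=e^{\lambda h}s'+O(1)$, and (8) gives $e^{\lambda h}(d+s')=O(1)$. This means
$$r(t):=g(t)-e^{\lambda t}=O(e^{-\lambda t}).\tag{9}$$
By (4), all other zeros satisfy $\operatorname{Re}\mu\le-\lambda$, and those with equality are simple. Thus (D) holds if $p(\lambda)=0$, and (S) holds if not.

*Step 2: sufficiency.* Case (S) follows from Lemma 3 and Theorem 1. In case (D), let $\mu_1,\dots,\mu_{n-1}$ be the eigenvalues of $A_1+\lambda I$. They have nonpositive real parts, and the imaginary ones are simple. Fix $0\le\chi\in C_c^\infty(1,2)$ with $\int\chi=1$. For large $\ell$, define
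$$U(s)=(1+\tilde v_0(s))\prod_{j=1}^{n-1}\big(1-\tilde\chi(\ell(s-\mu_j))\big),\qquad v_0(t)=\lambda(1-\ell t)_+^2+\alpha_\ell\chi(t).$$
The real number $\alpha_\ell$ is determined by $U(2\lambda)=1$, and $\alpha_\ell\to0$ as $\ell\to\infty$.

We have $U(s+\lambda)=1+\tilde v(s)$ for a real, compactly supported $v\in C^1[0,\infty)$ with $v(0)=\lambda$. With $m=\dot v-\lambda v$, we obtain
$$\Delta(s)=s+\tilde m(s)=(s-\lambda)U(s+\lambda).$$
This is divisible by $p$, so Lemma 1 provides a UMF.

We claim that
$$1/U=1+\tilde f_1+\tilde f_2,\qquad \|f_1\|_1+\|f_2\|_\infty\to0\quad(\ell\to\infty).\tag{10}$$
The first factor of $U$ differs from $1$ by the transform of a function with $\mathcal L_1$ norm $o(1)$. So do the factors with $\operatorname{Re}\mu_j<0$. By the Neumann series, the same holds for their reciprocals.

For the other factors we use the Paley–Wiener theorem [14, Ch. 2, Thm. 4.1]: if $k\in\mathcal L_1(0,\infty)$ and $1+\tilde k$ has no zero in $\overline{\mathbb C_+}$, then $(1+\tilde k)^{-1}-1$ is the transform of an $\mathcal L_1$ function. It applies to $(s+1)(1-\tilde\chi(s))/s$. Multiplying the reciprocal by $(s+1)\tilde\chi(s)$ gives $b\in\mathcal L_1$ with $(1-\tilde\chi(s))^{-1}=1+\tilde b(s)/s$. For imaginary $\mu_j$, the reciprocal factor is therefore
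$$1+\frac{\tilde b(\ell(s-\mu_j))}{\ell\,(s-\mu_j)}.$$
The numerator is the transform of a function with $\mathcal L_1$ norm $\|b\|_1$. Any nonempty product of distinct terms $(s-\mu_j)^{-1}$ is the transform of a bounded function. So the product of these reciprocals is $1$ plus the transform of a function of size $O(1/\ell)$ in $\mathcal L_\infty$. This proves (10).

Put $f=f_1+f_2$. Then $\dot g-\lambda g=e^{-\lambda t}f$ and $\tilde f(2\lambda)=0$. Hence
$$g(t)-e^{\lambda t}=-\int_t^\infty e^{\lambda(t-2\tau)}f(\tau)\,\mathrm d\tau=O(e^{-\lambda t}).$$
So $(1-e^{\lambda h}z)G_h(z)=1+\sum_{k\ge1}c_kz^k$ is holomorphic near $\overline{\mathbb D}$, with
$$c_1=-\int_h^\infty e^{\lambda(h-2\tau)}f(\tau)\,\mathrm d\tau,\qquad c_k=\int_{(k-1)h}^{kh}e^{\lambda(kh-2\tau)}f(\tau)\,\mathrm d\tau\quad(k\ge2).$$
All the exponential weights are at most $1$, and their integrals add up to $(1+2e^{-\lambda h})/(2\lambda)$. Fix $\ell$ so large that
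$$\sum_{k\ge1}|c_k|\le2\|f_1\|_1+\frac3{2\lambda}\|f_2\|_\infty<1.$$
This bound is independent of $h$. Thus $(1-e^{\lambda h}z)G_h$ has no zero in $\overline{\mathbb D}$ for any $h$.

A noise-free solution has the form $e=e^0+\sum_kw_kg(\cdot-kh)$, where $e^0$ is a solution without resets. By the spectral expansion, $e^0$ is a multiple of $e^{\lambda t}$ plus an exponentially decaying term. The resets give
$$\sum_kw_kz^k=-\frac{(1-e^{\lambda h}z)\sum_ke^0(kh)z^k}{(1-e^{\lambda h}z)G_h(z)},$$
which is holomorphic near $\overline{\mathbb D}$. So $w_k$ decays exponentially. On $[kh,(k+1)h)$, the error is therefore $\beta_ke^{\lambda(t-kh)}$ plus a term that decays exponentially in $t$. Since $e(kh)=0$, the $\beta_k$ decay exponentially too.

*Step 3: alternating intervals.* Let (D) hold and let $\varphi$ be unconditional. Then (9) holds, with $r(0)=0$ and $\dot r(0)=-\lambda$. Fix a small $h>0$ such that $\varrho=e^{-\lambda h}r(h)<0$. Sample at the times $kP$ and $kP+h$, where $P>h$.

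Let $W_0,W_1$ be the generating functions of the jumps at these two families of instants, in response to $\nu_0=-1$. With $G^\theta(z)=\sum_{k\ge0}g(kP+\theta)z^k$, the resets read
$$G^0W_0+G^{-h}W_1=1,\qquad G^hW_0+G^0W_1=0.$$
Thus $W_0=G^0/\big((G^0)^2-G^hG^{-h}\big)$. Put $z=\zeta e^{-\lambda P}$ and let $P\to\infty$. Locally uniformly for $\zeta\ne1$,
$$G^0\to\frac1{1-\zeta},\qquad G^h\to e^{\lambda h}\Big(\frac1{1-\zeta}+\varrho\Big),\qquad G^{-h}\to\frac{e^{-\lambda h}\zeta}{1-\zeta}.$$
The denominator of $W_0$ tends to $(1-\varrho\zeta)/(1-\zeta)$. By Hurwitz's theorem, $W_0$ has a pole near $\zeta=1/\varrho$. For large $P$ the corresponding $z$ lies in $\mathbb D$, so the UMF diverges. ∎

### 3.2 Critical Horizon

Suppose that $\varphi$ is unconditional and that $\Delta$ has $N\ge2$ distinct imaginary zeros $i\xi_j$, where $\xi_1<\dots<\xi_N=-\xi_1$. By Step 1 above, these zeros are simple and there is none in $\mathbb C_+$. Hence
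$$g(t)=\sum_j\rho_je^{i\xi_jt}+r(t),\qquad \rho_j=1/\Delta'(i\xi_j),$$
where $r$ now denotes an exponentially decaying remainder.

**Lemma 4 (Positive residues).** In this situation, every $\rho_j$ is real and positive.

*Proof.* With the real number $c=1-\frac12\sum_j\rho_j$ and $R_h(z)=\sum_{k\ge1}r(kh)z^k$, we have
$$G_h(z)=c+\frac12\sum_j\rho_j\frac{1+e^{i\xi_jh}z}{1-e^{i\xi_jh}z}+R_h(z).\tag{11}$$
By Lemma 2 and $G_h(0)=1$, the function $G_h$ is positive on $(-1,1)$.

*Step 1: $\rho_1=\rho_N>0$.* Let $(h,z)\to(\pi/\xi_N,-1)$ with $z\in(-1,1)$. Only the conjugate terms $j=1,N$ of (11) can be unbounded. So $\operatorname{Re}(\rho_N/\zeta)$ is bounded below, where $\zeta=1-e^{i\xi_Nh}z$. The point $\zeta$ can approach $0$ along any ray with $|\arg\zeta|<\pi/2$. This forces $\rho_N>0$.

*Step 2: all $\rho_j$ are real.* For any real $t$, Dirichlet's approximation theorem gives a sequence $h\to\infty$ with $e^{i\xi_jh}\to e^{i\xi_jt}$ for all $j$. By Hurwitz's theorem, (11) remains zero-free in $\mathbb D$ when $h$ is replaced by $t$ and $R_h$ is omitted.

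Put $z=e^{-s|t|}$, multiply by $|t|$, and let $t\to0$ from either side. It follows that $Q(s)=\sum_j\rho_j/(s-i\xi_j)$ and $Q(-s)$ are zero-free in $\mathbb C_+$. All zeros and poles of $Q$ are thus imaginary, so its residues have real ratios. By Step 1, they are real.

Consequently, on the unit circle away from the poles,
$$\operatorname{Re}G_h=c+\operatorname{Re}R_h.\tag{12}$$
In particular, $c+R_h(-1)\ge0$ whenever $-1$ is not among the points $e^{-i\xi_jh}$. Letting $h\to\infty$ gives $c\ge0$.

*Step 3: $c\ne0$.* The function $\Delta$ has infinitely many zeros. Otherwise, Hadamard's theorem and $\Delta(s)-s\to0$ as $s\to\infty$ in $\overline{\mathbb C_+}$ would give $\Delta(s)=s$. So by (4),
$$r(t)=t^de^{-\beta t}(f(t)+o(1))$$
for some $d\geq0$, $\beta>0$ and a nonzero finite sum $f$ of sinusoids.

Suppose $c=0$. Fix a small $t_*>0$ with $f(t_*)\ne0$. Let $h\to\infty$ in such a way that $f(h)\to f(t_*)$ and $e^{i\xi_jh}\to e^{i\xi_jt_*}$. Then $R_h(z)=r(h)(z+o(1))$ uniformly on $\overline{\mathbb D}$. Since $R_h(-1)\ge0$, we have $r(h)<0$ for large $h$.

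Let $\Omega=\{z\in\mathbb D:\operatorname{Re}z>1/2\}$ and $W=1/G_h$. By (12) and Lemma 2, $W$ is holomorphic on $\overline\Omega$, and $\operatorname{Re}W\le0$ on the circular part of $\partial\Omega$. Near the straight part, $W$ is uniformly close to $(1-z)/(1+z)$, because $\sum\rho_j=2$ and $t_*$ is small. So $W(\partial\Omega)$ meets the positive real axis exactly once, transversally, near $1/3$. By the argument principle, $W=\varepsilon$ has exactly one solution in $\Omega$ for small $\varepsilon>0$.

However, $W(z)\sim(1-z/z_\pm)/\rho_N$ at the two distinct points $z_\pm=e^{\pm i\xi_Nh}$. This gives two solutions $z_\pm(1-\varepsilon\rho_N)+O(\varepsilon^2)$ in $\Omega$, a contradiction.

*Step 4.* Thus $c>0$. Take a large $h$ for which the $e^{i\xi_jh}$ are distinct. By (12), $1/G_h$ is holomorphic on $\overline{\mathbb D}$ with nonnegative real part on the boundary. So $\operatorname{Re}G_h\ge0$ in $\mathbb D$. Approaching each pole radially gives $\rho_j>0$. ∎

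**Theorem 3 (Critical horizon).**

1. Suppose $A$ has two imaginary eigenvalues at distance $\gamma>0$. If $T\le2\pi/\gamma$, then every UMF diverges for some constant sampling period.
2. An undamped plant with smallest gap $\gamma$ has an unconditional UMF for every $T>2.52\cdot2\pi/\gamma$.
3. A harmonic plant with smallest gap $\gamma$ has an unconditional UMF of horizon $T$ if and only if $T>2\pi/\gamma$.

*Proof.* The existence statements follow from Lemma 3 and Theorem 1, so only the first claim remains. Let $\varphi$ be unconditional. Take consecutive imaginary zeros $i\xi,i\xi'$ of $\Delta$, and put $h_0=2\pi/(\xi'-\xi)$. At this period the two zeros are aliased. We transfer that information to continuous time by letting $h$ decrease to $0$.

Define $F_h(s)=hG_h(e^{-sh})$ for $h>0$, and $F_0=1/\Delta$. The function $g$ is bounded and continuous on $[0,\infty)$, and $F_h$ is a Riemann sum for $\tilde g$. So $F$ is jointly continuous on $[0,h_0]\times\mathbb C_+$. By Lemma 2 it has no zero there, so it has a continuous argument $\theta(h,s)$. Since $\arg G_{h_0}$ is single-valued in $\mathbb D$,
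$$\theta(h_0,\varepsilon+i\xi)=\theta(h_0,\varepsilon+i\xi')\qquad(\varepsilon>0).\tag{13}$$

We have $\operatorname{Re}(1-w)^{-1}>0$ for $w\in\mathbb D$. Lemma 4 therefore gives, uniformly in $0<h\le h_0$,
$$\operatorname{Re}F_h(\varepsilon+i\xi_j)\ge\frac{h\rho_j}{1-e^{-\varepsilon h}}-h\sum_{k\ge0}|r(kh)|\ge\frac{\rho_j}\varepsilon-\text{const}.$$
For small $\varepsilon$ this is positive. By (13), both $\theta(h,\varepsilon+i\xi)$ and $\theta(h,\varepsilon+i\xi')$ then stay in one and the same interval $2\pi l+(-\pi/2,\pi/2)$ for all $h\in[0,h_0]$.

Moreover, $F_0(\varepsilon+i\xi_j)\sim\rho_j/\varepsilon$. So the increment of $\arg\Delta$ from $\varepsilon+i\xi$ to $\varepsilon+i\xi'$ tends to $0$ with $\varepsilon$. Deform this path onto the imaginary axis, with a quarter circle at each end. Each quarter circle contributes $\pi/2$ in the limit. Therefore
$$\arg\Delta(i\omega)\ \text{ changes by exactly }-\pi\ \text{ over }(\xi,\xi').\tag{14}$$

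A short horizon cannot supply this phase lag. Consider
$$B(s)=e^{-sT}\frac{\Delta(-s)}{\Delta(s)}=\frac{-se^{-sT}+\int_0^Tm(\tau)e^{-s(T-\tau)}\mathrm d\tau}{s+\tilde m(s)}.$$
The imaginary zeros cancel, so $B$ is holomorphic and bounded on $\overline{\mathbb C_+}$. It has modulus one on the imaginary axis and tends to $0$ as $s\to+\infty$. By the Phragmén–Lindelöf principle, $|B|<1$ in $\mathbb C_+$.

Hopf's lemma and the Cauchy–Riemann equations now show that $\arg B(i\omega)$ is strictly decreasing. On $(\xi,\xi')$ it equals $-\omega T-2\arg\Delta(i\omega)$. By (14), its drop over this interval is
$$(\xi'-\xi)T-2\pi>0.\tag{15}$$
Since $p$ divides $\Delta$, some consecutive pair has $\xi'-\xi\le\gamma$. Hence $T>2\pi/\gamma$. ∎

**Remark 2 (Non-harmonic spectra).** Harmonicity cannot simply be dropped from part 3. Take the eigenvalues $\pm3i/4,\pm7i/4$, so that $\gamma=1$. Suppose an unconditional UMF exists with $T=2\pi+\varepsilon$ and $\varepsilon$ small. By (15), $\Delta$ has no further imaginary zero between these four. The argument of $B$ drops by $\varepsilon$ over each outer gap and by $\pi+3\varepsilon/2$ over the middle one. So the two outer gaps contain points $\omega,\omega'$ at which $|B'|=\varepsilon$. The boundary Schwarz–Pick inequality gives
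$$|B(i\omega)-B(i\omega')|\le|B'(i\omega)B'(i\omega')|^{1/2}|\omega-\omega'|\le3.5\,\varepsilon.$$
But the left side is $2-O(\varepsilon)$. The critical horizon of this plant is therefore strictly larger than $2\pi/\gamma$.

## 4 Implementation

### 4.1 Kernel Realization

The observer (1) itself is unchanged, and only the offline choice of $\varphi$ differs from [1]. For an undamped plant:

1. Choose the notch filter $M$ and a horizon $T>T_0$.
2. Form $S$ by (6) and obtain $m$ as its cosine transform.
3. Solve $p(\mathrm d_t)\psi=m$ backward from zero data at $T$.
4. Set $\varphi_2=\psi(T-\cdot)+a_{n-1}\varphi_1$.

No step uses the schedule. The other $n-1$ components of $\varphi$ do not affect (3) and remain free for noise attenuation.

### 4.2 Harmonic Oscillator

The linear part of the first example in [1] has $p(s)=s^2+1$, so $\gamma=2$. By Theorem 3, an unconditional kernel exists exactly when $T>\pi$. For this linear plant, no shaping of the kernel avoids divergence at the horizon $T=2$ used there.

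For $T=2\pi$ there is a passive UMF in closed form:
$$\varphi(\tau)=\frac1{2\pi}\begin{pmatrix}-\tau\sin\tau\\ \tau-\sin\tau\end{pmatrix},\qquad m(\tau)=1-\frac\tau{2\pi}.$$
Indeed, $\operatorname{Re}\tilde m(i\omega)=(1-\cos2\pi\omega)/(2\pi\omega^2)\ge0$. This vanishes only at the nonzero integers, where $\Delta(i\omega)=i(\omega-1/\omega)$. So $\pm i$ are the only imaginary zeros of $\Delta$.

Two samples at a distance outside $\pi\mathbb Z$ determine a sinusoid of frequency one. By Theorem 1, the noise-free error converges exponentially whenever the intervals lie in a compact subset of $(0,\infty)\setminus\pi\mathbb Z$. This includes every constant period at which the sampled plant is observable. On all other schedules the error stays bounded.

For comparison, the criterion of [1] requires $\overline T<1$ for every kernel. The optimized predictor of [3] is certified on this plant for $\overline T<0.376$, although it needs no lower bound on the intervals.

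### 4.3 Linearized Inverted Pendulum

Consider $\ddot y+k\dot y-\omega_0^2y=u$ with $\omega_0>0$. Its eigenvalues are $\lambda>0$ and $-\lambda-k$, so (D) holds exactly when $k\ge0$. One fixed kernel then gives exponential convergence at every constant period, even without friction. Any negative friction makes this impossible. It is also impossible for the double integrator, which satisfies neither (S) nor (D).

## 5 Conclusion

For observable single-output LTI plants of order at least two, we have determined when a fixed MF kernel frees the observer of [1] from divergence at all sampling periods. For harmonic plants we have also found the exact horizon this requires. For other undamped spectra, the critical horizon lies between $2\pi/\gamma$ and $2.52\cdot2\pi/\gamma$, and its exact value remains open. Time-varying coefficients and output-dependent injection, which [1] allows under fast sampling, are not covered here.
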